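# A four-thirds law for the local choice of the number of nearest neighbours

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a polynomial to the $k$ nearest neighbours of a point is local polynomial regression with the uniform kernel. With the best nonrandom $k$, its mean integrated square error is of order $1/N$, where $N=n^{2q/(2q+d)}$, $d$ is the dimension and $q$ is the order of the bias. We determine how much can be gained by choosing $k=o(n)$ from the data, separately at each point. For homoscedastic regression with a smooth positive design density, the smallest possible error is asymptotic to a multiple of $N^{-4/3}$, and we identify the constant. This holds for the ordinary nearest neighbour average under a class of error densities containing all log-concave ones, and for fits of every odd degree under normal errors. A substitution selector attains the bound, constant included, when $3d>2q$ and the regression function is sufficiently smooth. Under normal errors, the minimax rate over all selectors on a Hölder class of order $s>q$ is $n^{-2s/(2s+d)}+N^{-4/3}$. Thus the nearest neighbour average can exploit $8d/(3d-4)$ derivatives when $d\ge2$, and any number when $d=1$.

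*Keywords:* Bandwidth selection; Convergence rate; Local polynomial regression; Nearest neighbours; Saturation

## 1. Introduction

The accuracy of a local regression estimator depends on the size of its window, and much work has gone into choosing that size from the data. Fan and Gijbels (1995) substitute a pilot fit of higher degree into the finite-sample bias and variance. Fan and Huang (1999) show that, for local linear regression, this rule finds the optimal global bandwidth with relative error $O_P(n^{-2/7})$ or $O_P(n^{-2/5})$, according to the degree of the pilot. The resulting curve estimate nevertheless has mean integrated square error (MISE) of order $n^{-4/5}$, however smooth the curve is. Loader (1999) and Bickel and Li (2007) object that such rules assume smoothness which the final estimator does not use. This raises a basic question: how much smoothness can an estimator exploit through the choice of its window alone?

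For a global bandwidth, even minimizing the actual loss leaves the first-order error unchanged (Härdle et al., 1988). Local rules, such as those of Lepski et al. (1997), Kpotufe (2011) and Chatterjee et al. (2024), adapt to smoothness up to the order of the fit. The nearest neighbour average is accordingly regarded as unable to use more than two derivatives (Mack, 1981; Biau and Devroye, 2015), and the known remedies change its weights (Samworth, 2012; Okuno and Shimodaira, 2020). The closest work to ours concerns density estimation. Hazelton (1998) and Sain and Scott (2002) obtain faster rates at special points where some nonrandom bandwidth has zero bias. Devroye and Lugosi (2000) show that the best variable bandwidth cannot be imitated uniformly over all densities.

This paper answers the question for the uniform kernel, where choosing a bandwidth at a point means choosing a number of neighbours. The gain does not depend on special points. It arises because a random window can set the noise against the bias. Under the conditions of Section 3, the best local choice raises the classical error to the power $4/3$, in every dimension and for degree zero and every odd degree. We find the asymptotic constant, give a data-driven selector that attains it for sufficiently smooth functions when the dimension is large enough relative to the degree, and obtain the minimax rate over all selectors under normal errors. For the nearest neighbour average in the plane, the familiar rate $n^{-2/3}$ becomes $n^{-8/9}$ once the regression function has eight derivatives, and no selector improves on this.

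Section 2 introduces the estimators. Section 3 gives the error of the best local choice, and Section 4 treats data-driven selectors. All proofs are in Section 5.

## 2. Nearest neighbour polynomial fitting

We observe independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of

$$Y=m(X)+\sigma\varepsilon,\qquad E\varepsilon=0,\quad \operatorname{var}\varepsilon=1, \tag{2.1}$$

where $\sigma>0$ and $X\in\mathbb R^d$ has density $f$ and is independent of $\varepsilon$. Fix $x$ and number the observations in order of distance from $x$, breaking ties by the original index. Put $h_k=|X_k-x|$.

Let $z(u)$ be the vector of monomials in $u$ of degree at most $p$, with first entry 1. Let $k_0$ be its length and $e_0=(1,0,\dots,0)^{\mathrm T}$. With $z_i=z(X_i-x)$, the least squares fit to the $k\ge k_0$ nearest neighbours is

$$\hat m_k(x)=e_0^{\mathrm T}Q_k^{-1}\sum_{i\le k}z_iY_i,\qquad Q_k=\sum_{i\le k}z_iz_i^{\mathrm T}.$$

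The matrices $Q_k$ are almost surely invertible. The case $p=0$ is the nearest neighbour average, and $p=1$ is local linear regression.

Write $b_k$ for the conditional bias given the design, and $v_k=e_0^{\mathrm T}Q_k^{-1}e_0$. Since the samples are nested,

$$\operatorname{cov}\{\hat m_j(x),\hat m_k(x)\mid X_1,\dots,X_n\}=\sigma^2v_k,\qquad j\le k. \tag{2.2}$$

This is the identity behind recursive residuals (Brown et al., 1975). Also $v_k\ge1/k$, because the $k$ weights sum to one.

We take $p=0$ or $p$ odd. Put $q=2$ in the first case and $q=p+1$ in the second, and let

$$\gamma=q/d,\qquad N=\lceil n^{2q/(2q+d)}\rceil .$$

Let $U$ be uniform on the unit ball, whose volume is $\omega_d$. Define

$$Q=E\{z(U)z(U)^{\mathrm T}\},\qquad \ell(u)=e_0^{\mathrm T}Q^{-1}z(u),\qquad \nu=\ell(0).$$

The function $\ell$ is radial, and $\ell\equiv1$ for $p\le1$. The bias coefficient is $B(x)=\{\omega_df(x)\}^{-\gamma}B_0(x)$, where

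$$B_0=\frac1{d+2}\Big(\frac{\Delta m}2+\frac{\nabla m^{\mathrm T}\nabla f}{f}\Big)\quad(p=0),\qquad B_0=\sum_{|\alpha|=q}\frac{\partial^\alpha m}{\alpha!}E\{\ell(U)U^\alpha\}\quad(p\text{ odd}).$$

The classical approximation to the mean square error is $\sigma^2\nu/k+B(x)^2(k/n)^{2\gamma}$. When $B(x)\neq0$, its minimum over $k$ is asymptotic to

$$c_\gamma\,\sigma^2\nu\,\frac{J(x)}{N},\qquad J(x)=\Big\{\frac{B(x)^2}{\sigma^2\nu}\Big\}^{1/(1+2\gamma)}, \tag{2.3}$$

with $c_\gamma=\min_{u>0}(u^{-1}+u^{2\gamma})$.

## 3. Asymptotic error of the best local choice

A *selector* is a measurable function $\hat k(x)$ of $x$ and the data, with values in $\{k_0,\dots,\bar k\}$. For a weight function $w$, its conditional MISE is

$$M(\hat k)=E\Big[\int\{\hat m_{\hat k(x)}(x)-m(x)\}^2w(x)\,dx\ \Big|\ X_1,\dots,X_n\Big].$$

Every selector, even one that knows $m$, satisfies $M(\hat k)\ge M_{\rm OPT}$, where

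$$M_{\rm OPT}=E\Big[\int\min_{k_0\le k\le\bar k}\{\hat m_k(x)-m(x)\}^2w(x)\,dx\ \Big|\ X_1,\dots,X_n\Big].$$

We use the following conditions.

(A1) The weight $w$ is continuous, nonnegative, compactly supported and not identically zero. The density $f$ is positive and continuously differentiable on a neighbourhood of the support of $w$.

(A2) The function $m$ has continuous derivatives of order $q$ on that neighbourhood.

(A3) Either $\varepsilon$ is normal, or $p=0$ and $\varepsilon$ has a bounded density $g$ and distribution function $G$ with $g\ge c\min(G,1-G)$ almost everywhere, for some $c>0$.

(A4) The upper limit $\bar k=\bar k_n$ satisfies $\bar k/N\to\infty$ and $\bar k/n\to0$.

Every log-concave density satisfies the inequality in (A3), because its hazard rate and reversed hazard rate are monotone.

For a standard Brownian motion $W$ and $y>0$, define

$$\psi(y)=\lim_{z\downarrow0}z^{-1}P\{z+W(u)+u^{1+\gamma}>yu\ \text{ for all }u\ge0\},$$

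$$\kappa=(9/16)^{1/3}\,\Gamma(5/3)\approx0.745,\qquad C_\gamma=\kappa\int_0^\infty y^{2/3}\psi(y)\,dy .$$

**Theorem 1.** *The limit $\psi$ exists and $0<C_\gamma<\infty$. Under Conditions* (A1)–(A4),

$$M_{\rm OPT}=C_\gamma\,\sigma^2\nu\int\Big\{\frac{J(x)}{N}\Big\}^{4/3}w(x)\,dx+o_P(N^{-4/3}). \tag{3.1}$$

Thus the quantity $J(x)/N$ in (2.3) reappears with the power $4/3$. The constant does not depend on the shape of the error density.

The exponent has the following informal explanation. After multiplication by $k$, the error $\hat m_k(x)-m(x)$ behaves like a random walk whose drift matters only when $k$ is of order $N$. The error is at most $t$ when the walk is within about $tk$ of zero. By time $k$ the walk has changed sign about $k^{1/2}$ times, and each change lands in this target with probability of order $tk$. So it can change sign freely until $k\approx t^{-2/3}$. To miss every target it must then keep its sign until time $N$, which has probability of order $(t^{-2/3}/N)^{1/2}$. For $t=N^{-1/2}$ this is $N^{-1/3}$, and multiplication by $t^2$ gives $N^{-4/3}$.

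The classical probability $N^{-1/2}$ that a walk never changes sign (see Aurzada and Simon, 2015) would suggest the power $3/2$. The true power is smaller because the estimator can jump over $m(x)$ when a neighbour is added.

## 4. Data-driven selection and saturation

Pre-asymptotic substitution inserts a pilot estimate into the finite-sample risk. We insert it into the loss instead. Given a pilot $\tilde m$, let

$$\hat k(x)=\arg\min_{k_0\le k\le\bar k}|\hat m_k(x)-\tilde m(x)|, \tag{4.1}$$

taking the largest minimizer. The pilot may be computed from the same data.

For $s>q$, let $r=\lceil s\rceil-1$. Let $\Sigma(s,L)$ consist of the functions whose derivatives of order at most $r$ are bounded by $L$, and whose derivatives of order $r$ are Hölder continuous with exponent $s-r$ and constant $L$. Put

$$s^*=\frac{4qd}{3d-2q}\quad\text{if }3d>2q,\qquad s^*=\infty\quad\text{otherwise}.$$

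Then $n^{-2s/(2s+d)}=o(N^{-4/3})$ exactly when $s>s^*$.

**Theorem 2.** *Assume* (A1), (A3) *and* (A4), *and let $s>q$. Let $\tilde m$ be the fit of degree $r$ to the $\lceil n^{2s/(2s+d)}\rceil$ nearest neighbours. The selector* (4.1) *has the following properties.*

1. $\sup_{m\in\Sigma(s,L)}M(\hat k)=O_P(n^{-2s/(2s+d)}+N^{-4/3})$.
2. *If $s>s^*$, $m\in\Sigma(s,L)$ and $\int|B|w>0$, then $M(\hat k)/M_{\rm OPT}\to1$ in probability.*

**Theorem 3.** *Assume* (A1) *and* (A4), *let $\varepsilon$ be normal, and let $s>q$. There is $c>0$ such that, with probability tending to one,*

$$\inf_{\hat k}\sup_{m\in\Sigma(s,L)}M(\hat k)\ge c\,\big(n^{-2s/(2s+d)}+N^{-4/3}\big). \tag{4.2}$$

*If $p=0$ and $f$ has bounded support, this remains true with $\bar k=n$.*

Under normal errors, therefore, the choice of $k$ alone delivers the optimal rate of Stone (1982) on $\Sigma(s,L)$, $s>q$, if and only if $s\le s^*$. For the nearest neighbour average and for local linear regression the rates are as follows.

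| $d$ | Best nonrandom $k$ | $M_{\rm OPT}$ | $s^*$ |
|---|---|---|---|
| 1 | $n^{-4/5}$ | $n^{-16/15}$ | $\infty$ |
| 2 | $n^{-2/3}$ | $n^{-8/9}$ | $8$ |
| 3 | $n^{-4/7}$ | $n^{-16/21}$ | $24/5$ |
| 4 | $n^{-1/2}$ | $n^{-2/3}$ | $4$ |

For example, take $d=p=1$ and $s=6$. The pilot then has degree five, as in the faster of the two rules of Fan and Huang (1999), and (4.1) gives a local linear estimate with MISE $O_P(n^{-12/13})$ in place of $n^{-4/5}$.

The extra information comes from the pilot, and we do not claim that (4.1) improves on it. The theorems determine how much of that information a choice of window can carry. They place no smoothness restriction on $\hat k(\cdot)$, and they do not cover heteroscedastic or discrete errors.

## 5. Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. We use four standard results.

- Increasing functions of independent variables are nonnegatively correlated (Harris, 1960).
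- For i.i.d. variables with mean zero, variance one and bounded density, the density of the standardized sum converges uniformly to the normal density (Petrov, 1975, Chapter VII). In particular, a sum of $k$ terms has density at most $Ck^{-1/2}$.
- If such variables have exponential tails, their partial sums $S_k$ can be coupled with $W$ so that $P(\max_{k\le n}|S_k-W(k)|>C\log n+a)\le Ce^{-ca}$ for all $a>0$ (Komlós et al., 1976).
- Let $L_u$ be the local time of $W$ at zero and $\Lambda_A=2\int_0^Au\,dL_u$. For bounded $F$ and $u_0=0$, Kac's moment formula (Fitzsimmons and Pitman, 1999) gives

$$E\Big\{F(W(A))\frac{\Lambda_A^l}{l!}\Big\}=\int_{0<u_1<\dots<u_l<A}EF(W(A-u_l))\prod_{i=1}^l\frac{2u_i\,du_i}{\{2\pi(u_i-u_{i-1})\}^{1/2}}. \tag{5.1}$$

**Lemma 1.** (a) *For $\beta,y>0$, the limit*

$$\psi_\beta(y)=\lim_{z\downarrow0}z^{-1}P\{z+W(u)+\beta u^{1+\gamma}>yu\text{ for all }u\ge0\}$$

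*exists and is positive, finite and nonincreasing in $y$. It equals $\beta^a\psi(y\beta^{-a})$, where $a=1/(1+2\gamma)$. It is unchanged if $u$ is restricted to $[0,U_z]$ with $U_z\to\infty$.*

(b) *As $A\to\infty$, $E\{|W(A)|e^{-\Lambda_A}\}\to\kappa$.*

**Proof.** (a) Let $H(u)=\beta u^{1+\gamma}-yu$, and let $\pi(z)$ be the probability that $W+H$ ever reaches $-z$. Convexity gives $H(\tau+u)-H(\tau)\ge H(u)$, so the strong Markov property yields $\pi(z_1+z_2)\le\pi(z_1)\pi(z_2)$. Hence $\phi=-\log\pi$ is nonnegative and superadditive, and $\phi(z)/z\to\inf_{z'}\phi(z')/z'<\infty$ as $z\downarrow0$. This is also the limit of $\{1-\pi(z)\}/z$.

On $[0,1]$ the function $H$ lies between two linear functions through the origin. By the reflection principle and Girsanov's theorem, $z+W+H$ stays positive on $[0,1]$ with probability at most $Cz$. With probability at least $cz$ it does so and ends above 1, after which it stays positive with probability at least $1-\pi(1)>0$. This proves positivity.

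Given survival to time 1, a zero after time $U_z$ requires $W(u)-W(1)+H(u)-H(1)<0$ for some $u\ge U_z$. The probability of this tends to zero, which proves the last assertion. Monotonicity is clear, and the formula for $\psi_\beta$ follows by Brownian scaling.

(b) By Tanaka's formula, $E\{|W(A)|e^{-\Lambda_A}\}=E\int_0^Ae^{-\Lambda_u}dL_u$. For $\lambda>0$ let $\Phi(\lambda)=E\int_0^\infty e^{-\lambda u-\Lambda_u}dL_u$. Substitute

$$e^{-\Lambda_u}=1-\int_0^u2ve^{-\Lambda_v}dL_v,$$

and use the Markov property together with $E\int_0^\infty e^{-\lambda u}dL_u=(2\lambda)^{-1/2}$. This gives

$$\Phi(\lambda)=(2\lambda)^{-1/2}\{1+2\Phi'(\lambda)\}.$$

Since $\Phi$ is bounded at infinity, solving the equation gives

$$\Phi(0+)=\frac12\int_0^\infty\exp(-2^{1/2}\mu^{3/2}/3)\,d\mu=\kappa.\qquad\square$$

The main part of the argument concerns a sequence $V_k=S_k+D_k$, $k_0\le k\le\bar k$, with nonrandom $D_k$. Here $\bar k/N\to\infty$ and $\bar k\le N^C$. Either $S_k=W(T_k)$ for a nondecreasing sequence $0<T_k\le Ck$, or $T_k=k$ and $S_k$ is a partial sum of i.i.d. errors whose density is as in (A3).

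Put $k_*=\lceil N^{1/10}\rceil$. For some $|\beta|\le C$ and $\delta_N\to0$, suppose that

(W1) $|T_k/k-1|\le\delta_N$ for $k\ge k_*$, and $|T_k-T_{k-1}-1|+|D_k-D_{k-1}|\le\delta_N$ for $k>k_*$;

(W2) $|N^{-1/2}D_k-\beta(k/N)^{1+\gamma}|\le\delta_N\{N^{-1/3}+(k/N)^{1+\gamma}\}$ for $k\ge k_*$;

(W3) $|D_k-D_j|\le1+C(k-j)N^{-1/2}$ for $k_*\le j\le N^{9/10}$ and $j\le k\le N$.

**Lemma 2.** *Let $\rho=\min_k|V_k|/T_k$. For large $N$, $E\rho^2\le CN^{-4/3}$, uniformly over all sequences that satisfy the assumptions with given constants and given $\delta_N$. For fixed $\beta$, with the convention $\psi_0=0$,*

$$N^{1/3}P(\rho>yN^{-1/2})\to\tfrac12\kappa\,y^{-1/3}\psi_{|\beta|}(y) \tag{5.2}$$

*for all but countably many $y>0$, and*

$$N^{4/3}E\rho^2\to C_\gamma|\beta|^{8/(3+6\gamma)}. \tag{5.3}$$

**Proof.** By symmetry we may assume $\beta\ge0$. Call an index $k>k_*$ a *crossing* if $V_{k-1}V_k<0$.

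*Step 1: overshoots.* Choose $c_0>0$ with $G(-c_0)>0$ and $G(c_0)<1$. By (A3), the hazard rates of $\varepsilon$ and $-\varepsilon$ are bounded below on the parts of $[-c_0,\infty)$ where they are defined. The same is true of the normal law. In particular, the errors have exponential tails.

By (W1), a crossing occurs when the new standardized increment, or its negative, exceeds a level that is at least $-c_0$. Then $|V_k|$ is a bounded multiple of the excess. Therefore

$$P(|V_k|>a\mid\text{the past, and a crossing at }k)\le e^{-ca},\qquad a>0. \tag{5.4}$$

*Step 2: keeping one sign.* We show that for $k_*\le j\le N^{9/10}$ and $j\le K\le N$,

$$P\{\text{no crossing in }(j,K]\mid V_j\}\le C(1+|V_j|)(K-j+1)^{-1/2}. \tag{5.5}$$

The argument is of the kind used by Denisov et al. (2018). Suppose $V_j>0$; the other case is symmetric. By (W3), it suffices to bound the probability that

$$Z_i=V_j+1+S_{j+i}-S_j+CiN^{-1/2}$$

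stays positive for $i\le K-j$. Let $\tau$ be the first $i$ with $Z_i\le0$. As in Step 1, the overshoot at $\tau$ has bounded mean. Harris's inequality and optional stopping give

$$ci^{1/2}P(\tau>i)\le E(Z_i)_+\,P(\tau>i)\le E(Z_i;\tau>i)\le Z_0+C+CN^{-1/2}E(\tau\wedge i).$$

Let $\Theta=\max_{1\le i\le\eta N}i^{1/2}P(\tau>i)$, where $\eta<1/2$. For $i\le\eta N$ we have $E(\tau\wedge i)\le1+2\Theta i^{1/2}$, so

$$\Theta\le C(1+V_j)+C\eta^{1/2}\Theta .$$

Choosing $\eta$ small proves (5.5) for $K-j\le\eta N$. Monotonicity in $K$ covers the remaining values.

*Step 3: the cost of crossing.* Let $N^{-7/10}\le t\le RN^{-1/2}$, with $R$ fixed. Call $k$ a *hit* if $|V_k|\le tT_k$, and let $\mathcal A_K$ be the event that there is no hit up to $K$. Thus $\{\rho>t\}=\mathcal A_{\bar k}$. Fix $A\ge1$ and put $j_0=\lceil At^{-2/3}\rceil$. For large $N$ we have $k_*\le j_0\le N^{9/10}$ and $tj_0\le1$.

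Let $\pi_j$ be the probability that $\mathcal A_{j-1}$ occurs and $j$ is a crossing. By (5.4), a crossing at $j>j_0$ is a hit with conditional probability at least $ctj_0$. The first hit can occur only once, so

$$\sum_{j>j_0}\pi_j\le\frac{C}{tj_0}\le CA^{-1}t^{-1/3}. \tag{5.6}$$

By (5.4) again, the probability that some crossing after $N^{9/10}$ is not a hit is at most $\bar k\exp(-cN^{1/5})=O(N^{-1})$.

Now let $4j_0\le K\le N$, and let $\mathcal G_K$ be the event that $\mathcal A_K$ occurs and there is a crossing in $(j_0,K/2]$. For an integer $K'\in[K/2,K]$, decompose $\mathcal G_K$ according to the last crossing up to $K'$. By (5.4) and (5.5),

$$P(\mathcal G_K)\le C\sum_{j_0<j\le K'}\pi_j(K'-j+1)^{-1/2}+O(N^{-1}).$$

Averaging over $K'$ and using (5.6), we obtain

$$P(\mathcal G_K)\le CA^{-1}t^{-1/3}K^{-1/2}+O(N^{-1}), \tag{5.7}$$

with $C$ independent of $A$.

Take $A=1$. By (W2), $E|V_{j_0}|\le Cj_0^{1/2}$. So (5.5) bounds the probability of no crossing in $(j_0,K/2]$ by $C(j_0/K)^{1/2}$. Together with (5.7), this gives

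$$P(\mathcal A_K)\le Ct^{-1/3}K^{-1/2},\qquad K\le N. \tag{5.8}$$

For $K<4j_0$ the bound is trivial.

*Step 4: uniform integrability.* Taking $K=N$ in (5.8), we find for $0<\eta\le1$ that

$$\int_0^{\eta N^{-1/2}}2tP(\rho>t)\,dt\le N^{-7/5}+C\eta^{5/3}N^{-4/3}. \tag{5.9}$$

Next take $t=N^{-1/2}$, and split $S_N$ into its increments between the times $K_i=\min(2^ik_*,N)$. The increment after $K_{i-1}$ is independent of $\mathcal A_{K_{i-1}}$. Hence, by Minkowski's inequality and (5.8),

$$\|S_N1_{\mathcal A_N}\|_4\le Ck_*^{1/2}+C\sum_iK_i^{1/2}P(\mathcal A_{K_{i-1}})^{1/4}\le CN^{5/12}.$$

Since $\rho\le|V_N|/T_N$, $|D_N|\le CN^{1/2}$ and $P(\mathcal A_N)\le CN^{-1/3}$, it follows that $E(\rho^4;\rho>N^{-1/2})\le CN^{-7/3}$. Thus, for $R\ge1$,

$$E(\rho^2;\rho>RN^{-1/2})\le CR^{-2}N^{-4/3}. \tag{5.10}$$

Inequalities (5.9) and (5.10) prove the uniform bound.

*Step 5: the walk up to $j_0$.* From now on $t=yN^{-1/2}$, with $y$ and $A$ fixed. We show that for bounded continuous $F$,

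$$E\{F(t^{1/3}V_{j_0});\mathcal A_{j_0}\}\to E\{F(W(A))e^{-\Lambda_A}\}. \tag{5.11}$$

The density of $V_k/T_k$ is at most $Ck^{1/2}$. A hit before $k_*$ therefore has probability $O(tk_*^{3/2})=o(1)$.

Let $\mathcal N$ be the number of hits in $[k_*,j_0]$. Expand $E\{F(t^{1/3}V_{j_0})\binom{\mathcal N}{l}\}$ as a sum over the positions $i_1<\dots<i_l$ of $l$ hits, and put $i_0=0$. Given the past at $i_{a-1}$, a hit at $i_a$ has probability at most $Ctj_0(i_a-i_{a-1})^{-1/2}$. The sum is thus bounded by

$$\|F\|_\infty\,(CA^{3/2})^l/\Gamma(1+l/2).$$

By the same bound, the terms having a gap $i_a-i_{a-1}<\eta t^{-2/3}$ make a contribution that tends to zero with $\eta$.

On $[k_*,j_0]$, both $D_k$ and $tT_k$ are $o(t^{-1/3})$. For the remaining terms, the local limit theorem therefore shows that the conditional probability of the next hit is

$$\{1+o(1)\}\,2ti_a\{2\pi(i_a-i_{a-1})\}^{-1/2}.$$

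With $u_a=t^{2/3}i_a$, and the central limit theorem applied to the stretch after $i_l$, the sum is a Riemann sum converging to (5.1). The bound above is summable in $l$, so we may pass to the limit in $1_{\{\mathcal N=0\}}=\sum_l(-1)^l\binom{\mathcal N}{l}$. This proves (5.11).

*Step 6: the walk after $j_0$.* Let $\Pi(v)$ be the probability, given $V_{j_0}=v$, of neither a hit nor a crossing in $(j_0,\bar k]$. If $\beta>0$, assume that $y$ is a continuity point of $\psi_\beta$. We show that

$$t^{1/3}N^{1/2}\Pi(v)\to\xi_+\psi_\beta(y)\qquad\text{whenever }t^{1/3}v\to\xi\ne0. \tag{5.12}$$

Put $z=|v|N^{-1/2}$, which is of exact order $N^{-1/3}$, and $u_k=(T_k-T_{j_0})/N$. Outside an event of probability $O(N^{-1})=o(z)$, there is a Brownian motion $W'$ with

$$|S_k-S_{j_0}-N^{1/2}W'(u)|\le\log^2N\quad\text{for }j_0<k\le\bar k,\ u\in[u_{k-1},u_k].$$

This follows from the strong approximation, which is not needed in the normal case, and the Gaussian tail of the oscillation of $W'$.

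Let $v>0$ and $\eta>0$. The quantities $N^{-1/2}\log^2N$, $N^{-1/2}D_{j_0}$ and $T_{j_0}/N$ are all $o(z)$. So (W1) and (W2) show that, for large $N$ and $u\in[u_{k-1},u_k]$, the variable $N^{-1/2}(V_k-tT_k)$ lies between the two values

$$(1\pm\eta)z+W'(u)+(\beta\pm\eta)u^{1+\gamma}-yu .$$

We have $u_{\bar k}\to\infty$. For $\beta>0$, Lemma 1(a) now gives (5.12) on letting $\eta\to0$.

It remains to treat $v<0$, and also $\beta=0$. Fix $U>0$ and choose $\eta$ with $\eta U^\gamma\le y/2$. The same comparison shows that, outside the exceptional event, the absence of hits and crossings implies $2z+W''(u)>yu/2$ on $[0,U]$, where $W''=\operatorname{sign}(v)W'$. The martingale $2z+W''$, stopped at zero, has mean $2z$. By Markov's inequality this event has probability at most $4z/(yU)$. Since $U$ is arbitrary, $\Pi(v)=o(z)$, as required.

*Step 7: conclusion.* We have

$$P(\rho>t)=E\{\Pi(V_{j_0});\mathcal A_{j_0}\}+P(\rho>t,\text{ and a crossing after }j_0).$$

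By Step 3 with $K=N$, the last term is at most $CA^{-1}t^{-1/3}N^{-1/2}+O(N^{-1})$.

By (5.5), $\Pi(v)\le C(1+|v|)N^{-1/2}$. Moreover, $t^{1/3}V_{j_0}$ has bounded second moment. Hence (5.11) and (5.12) give

$$t^{1/3}N^{1/2}E\{\Pi(V_{j_0});\mathcal A_{j_0}\}\to\psi_\beta(y)E\{W(A)_+e^{-\Lambda_A}\}=\tfrac12\psi_\beta(y)E\{|W(A)|e^{-\Lambda_A}\}.$$

Letting $A\to\infty$ and applying Lemma 1(b) proves (5.2).

Finally,

$$N^{4/3}E\rho^2=\int_0^\infty2yN^{1/3}P(\rho>yN^{-1/2})\,dy .$$

By (5.8)–(5.10), we may pass to the limit under the integral, and the limit $\kappa\int y^{2/3}\psi_\beta(y)\,dy$ is finite. The scaling in Lemma 1(a) turns it into (5.3). In particular, taking $T_k=k$ and $D_k=N^{1/2}(k/N)^{1+\gamma}$ with $\bar k/N$ growing slowly shows that $C_\gamma<\infty$. □

**Proof of Theorem 1.** Lemmas 1 and 2 give the assertions about $\psi$ and $C_\gamma$. We verify that Lemma 2 applies conditionally on the design.

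For a small fixed $h_0$, there is a design event $\Omega_n$, with probability tending to one, on which

$$\Big|\sum_{X_i\in\mathcal S}\varphi\Big(\frac{X_i-x}{h}\Big)-n\int_{\mathcal S}\varphi\Big(\frac{u-x}h\Big)f(u)\,du\Big|\le C\{(nP(X\in\mathcal S)\log n)^{1/2}+\log n\}. \tag{5.13}$$

The bound holds for all $x$ in the support of $w$, all balls and spherical shells $\mathcal S$ with centre $x$ and outer radius $h\in[n^{-1/d},h_0]$, and all monomials $\varphi$ up to a fixed degree. To see this, apply Bernstein's inequality on a polynomially fine grid of centres and radii. Rounding to the grid changes $\mathcal S$ only within grid shells of probability at most $1/n$, each of which contains $O(\log n)$ points.

Fix any sequence of designs in $\Omega_n$. The estimates below are uniform in $x$ and in $k_*\le k\le\bar k$. From (5.13),

$$h_k^d=\frac{k\{1+o(1)\}}{n\omega_df(x)},\qquad \frac1k\sum_{i\le k}z\Big(\frac{X_i-x}{h_k}\Big)z\Big(\frac{X_i-x}{h_k}\Big)^{\mathrm T}=Q+o(1). \tag{5.14}$$

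In particular, $kv_k\to\nu$ and $h_k^q\le CN^{-1/2}(k/N)^\gamma$. Define

$$T_k=\frac\nu{v_k},\qquad V_k=\frac{T_k\{\hat m_k(x)-m(x)\}}{\sigma\nu^{1/2}},\qquad D_k=\frac{T_kb_k}{\sigma\nu^{1/2}},\qquad \beta=\frac{B(x)}{\sigma\nu^{1/2}}.$$

By (2.2), $S_k=V_k-D_k$ satisfies $\operatorname{cov}(S_j,S_k)=T_j$ for $k_0\le j\le k$. For normal errors it is therefore a Brownian motion observed at the times $T_k\le\nu k$. For $p=0$ it is the partial sum of the errors, and $T_k=k$.

*Odd $p$.* The Sherman–Morrison formula and (5.14) give

$$v_{k-1}-v_k=\frac{(e_0^{\mathrm T}Q_k^{-1}z_k)^2}{1-z_k^{\mathrm T}Q_k^{-1}z_k}=\frac{\ell_1^2+o(1)}{k^2},$$

where $\ell_1$ is the value of $\ell$ on the unit sphere. Hence $T_k-T_{k-1}=\ell_1^2/\nu+o(1)$. Since $T_k/k\to1$, summing these increments shows that $\ell_1^2=\nu$.

Let $R_i=O(h_k^q)$, $i\le k$, be the remainder at $X_i$ of the Taylor expansion of $m$ of degree $p$ about $x$. Then $b_k=e_0^{\mathrm T}Q_k^{-1}\sum_{i\le k}z_iR_i$. By (5.13) and (5.14), $b_k=h_k^q\{B_0(x)+o(1)\}$, which gives (W2). The least squares updating formula gives

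$$b_k-b_{k-1}=e_0^{\mathrm T}Q_k^{-1}z_k\Big(R_k-z_k^{\mathrm T}Q_{k-1}^{-1}\sum_{i<k}z_iR_i\Big)=O(h_k^q/k).$$

Thus $D_k-D_{k-1}=O(h_k^q)$, and (W1) and (W3) follow.

*The case $p=0$.* Here $\sigma D_k=\sum_{i\le k}\{m(X_i)-m(x)\}$. Its increments are $O(h_k)$, so (W1) holds. Taylor expansion of $m$ and $f$, together with (5.13), gives

$$\sigma D_k=kh_k^2\{B_0(x)+o(1)\}+O\{h_k(k\log n)^{1/2}\}.$$

After division by $N^{1/2}$, the last term is at most

$$CN^{-1/4}(\log n)^{1/2}(k/N)^{(1+\gamma)/2}\le CN^{-1/12}(\log n)^{1/2}\{N^{-1/3}+(k/N)^{1+\gamma}\}.$$

This proves (W2).

Applying (5.13) to the shell between $h_j$ and $h_k$, we get

$$|D_k-D_j|\le C\big[(k-j)h_k^2+h_k\{(k-j)\log n\}^{1/2}+h_k\log n\big].$$

For $k\le N^{19/20}$ we have $h_k^2\log n=o(N^{-1/2})$, and (W3) follows from the inequality between arithmetic and geometric means. For larger $k\le N$ and $j\le N^{9/10}$ we have $k-j\ge k/2$, and (W3) follows from (W2).

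In both cases, $\min_k\{\hat m_k(x)-m(x)\}^2=\sigma^2\nu\rho^2$ and $|\beta|^{8/(3+6\gamma)}=J(x)^{4/3}$. Lemma 2 and dominated convergence in $x$ give (3.1) along the chosen sequence of designs. That sequence was arbitrary in $\Omega_n$, so the theorem follows. □

**Proof of Theorem 2.** For every $k$, definition (4.1) and the triangle inequality give

$$|\hat m_{\hat k}-m|\le|\hat m_k-m|+2|\tilde m-m| .$$

Writing $\tilde M$ for the conditional MISE of the pilot, we obtain

$$M_{\rm OPT}^{1/2}\le M(\hat k)^{1/2}\le M_{\rm OPT}^{1/2}+2\tilde M^{1/2}. \tag{5.15}$$

Apply (5.14) with degree $r$ and $k=\lceil n^{2s/(2s+d)}\rceil$. On $\Omega_n$ the pilot has variance $O(1/k)$ and bias $O(h_k^s)$. Hence $\tilde M\le Cn^{-2s/(2s+d)}$, uniformly over $\Sigma(s,L)$.

Since $s>q$, the derivatives of order $q$ are bounded and equicontinuous over this class. Conditions (W1)–(W3) thus hold uniformly in $m$, and Lemma 2 gives $\sup_mM_{\rm OPT}\le CN^{-4/3}$ on $\Omega_n$. This proves the first part. If $s>s^*$, then $\tilde M=o_P(N^{-4/3})$, and the second part follows from (5.15) and Theorem 1. □

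**Proof of Theorem 3.** Choose a ball on which $w$ is bounded away from zero, and let $x_0$ be its centre. With $h=n^{-1/(2s+d)}$, place an order of $h^{-d}$ disjoint smooth bumps of radius $h$ and height $ch^s$ in the ball. On $\Omega_n$ each bump covers at most $Cnh^d$ design points, so changing its sign has bounded conditional Kullback–Leibler divergence. Assouad's lemma (Tsybakov, 2009, Section 2.7) gives the lower bound $ch^{2s}$ for every estimator.

For the second term in (4.2), take $m\in\Sigma(s,L)$ equal to a small positive multiple of $|x-x_0|^q$ near $x_0$. Then $B_0(x_0)$ is a positive multiple of $E\{\ell(U)|U|^q\}$. This expectation is the value at the origin of the least squares approximation to $|u|^q$ of degree $p$ on the unit ball. By symmetry, the residual of that approximation is an orthogonal polynomial of degree $q/2$ in $|u|^2$. Its zeros lie in $(0,1)$, so $B_0(x_0)\ne0$. By continuity and Theorem 1, $M_{\rm OPT}\ge cN^{-4/3}$ with probability tending to one. This proves (4.2).

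Finally, let $p=0$, let $f$ have bounded support, and allow all $k\le n$. Take $m(x)=c_1|x-x_0|^2$ on a ball containing that support. With $a_k^2=k^{-1}\sum_{i\le k}|X_i-x|^2$,

$$b_k/c_1=a_k^2+2(x-x_0)^{\mathrm T}k^{-1}\sum_{i\le k}(X_i-x).$$

Let $k\ge k'=\lceil N\log^2n\rceil$, and let $x$ lie in a sufficiently small ball about $x_0$. If $h_k\le h_0$, then (5.13) shows that $a_k^2\ge ch_k^2$ and that the last average is $O(h_k^2)$. If $h_k>h_0$, then $a_k\ge c$, because $a_k$ is nondecreasing, and the last average has length at most $a_k$. In either case $b_k\ge c(k/n)^\gamma$.

The normal tail bound now shows that, with conditional probability $1-O(n^{-1})$,

$$\hat m_k(x)-m(x)\ge b_k/2\ge\sigma N^{-1/2}\quad\text{for all }k\ge k' .$$

Apply (5.2), with some $y\le1$, to the range $k\le k'$. For each such $x$, the minimum over all $k\le n$ of the squared error then has conditional mean at least $\{c(x)+o(1)\}N^{-4/3}$, where $c(x)>0$. Fatou's lemma completes the proof. □
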